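\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Cb}{\mathcal{C}^{\beta}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\bn}{\mathbf{n}}

\title{Tempering from Finitely Many Posterior Moments:\\
Sharp Accuracy of Noisy-Score Corrections}
\author{Claude}
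\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goyal and Yadav showed that the covariance of the denoising posterior gives the response of a noisy score to an infinitesimal change of clean temperature, up to an error $O(\sigma^4)$. Their theorem concerns $C^6$ log-densities, on compact sets, in fixed dimension, as the noise level $\sigma$ tends to zero. We determine the best accuracy attainable from any number $k$ of posterior moments, at any temperature. Over a class of $\beta$-H\"older log-densities, the minimax error has exact order
\[
k^{-\beta}\,\sigma^{\min\{\beta,k\}+\min\{\beta,k+1\}-1},
\]
jointly in $k$ and $\sigma$, on every bounded range of noise levels. The class includes multimodal targets. For each fixed $k$, an explicit polynomial in derivatives of the score attains the optimal power of $\sigma$. Consequently, the fourth-order covariance estimate needs only a Lipschitz Hessian, fails in every rougher H\"older class, and can be corrected to order $\sigma^{11}$ under the original hypotheses. Under global Hessian bounds, we also prove a non-asymptotic covariance estimate on all of $\R^d$ with a sharp dimension-free constant, and extend it to finite temperature changes.
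\end{abstract}

\section{Introduction}
\label{sec:intro}

A diffusion model for a density $p_0$ supplies the score $s=\nabla\log p_\sigma$ of the noisy variable
\[
X_\sigma=X_0+\sigma Z,\qquad Z\sim\mathcal N(0,I).
\]
To sample from the tempered density proportional to $p_0^\gamma$, one needs the noisy score $S_\gamma$ of that density instead. The equality $S_\gamma=\gamma s$ holds at $\sigma=0$ and generally fails once noise is added. How accurately can $S_\gamma$ be recovered from local information about $s$?

\citet{goyal2026} gave an answer to first order in $\delta=\gamma-1$. Let $B=\sigma^{-2}\Cov(X_0\mid X_\sigma=x)$ and $h_1=\partial_\gamma S_\gamma|_{\gamma=1}$. They proved the decomposition
\begin{equation}
h_1=Bs+\nabla\Phi+\nabla\nu,\qquad \Phi=\tfrac12(\tr B-d-\log\det B),
\label{eq:GYdecomp}
\end{equation}
where $\nu$ is the Kullback--Leibler divergence of the posterior from the Gaussian with the same mean and covariance. Their low-noise theorem (Theorem~5 of that paper) assumes that $\ell=\log p_0$ is $C^6$ near a compact set, together with an integrability condition. On that set it gives
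\begin{equation}
h_1-s=O(\sigma^2),\qquad h_1-Bs=O(\sigma^4),\qquad \nabla\nu=O(\sigma^6).
\label{eq:GYrates}
\end{equation}
For a finite temperature change, their approximation has error $O(|\delta|\sigma^4)+O(\delta^2\sigma^2)+O_\sigma(\delta^3)$. They point out that the theorem gives neither uniformity on $\R^d$ nor control at intermediate noise.

The three approximations in~\eqref{eq:GYrates} use one, two and three posterior moments. We show that their orders are the first three cases of a sharp law. Define
\begin{equation}
\theta(k,\beta)=\min\{\beta,k\}+\min\{\beta,k+1\}-1.
\label{eq:theta}
\end{equation}
For log-densities of H\"older smoothness $\beta$, the least worst-case error in the temperature response, among all rules that use $k$ posterior moments, is
\begin{equation}
\mathcal E_k\asymp k^{-\beta}\sigma^{\theta(k,\beta)}.
\label{eq:intro_main}
\end{equation}
This is Theorem~\ref{thm:main}. It holds for every $\gamma>0$, and its constants depend on neither $k$ nor $\sigma$, as long as $\sigma$ stays below an arbitrary fixed level. It therefore also describes intermediate noise, where accuracy comes from increasing $k$. The two minima in~\eqref{eq:theta} appear because the error is a product of two polynomial approximation errors.

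For fixed $k$, we attain the exponent $\theta(k,\beta)$ with an explicit correction that does not depend on $\beta$ and needs only local smoothness (Theorem~\ref{thm:explicit}). The three estimates~\eqref{eq:GYrates} then hold for $\ell$ in $C^{1,1}$, $C^{2,1}$ and $C^{3,1}$ respectively, and these thresholds are sharp. Under the $C^6$ hypothesis, six moments give the error $O(\sigma^{11})$. No deterministic procedure with a fixed number of score evaluations has a better worst-case order under that hypothesis (Proposition~\ref{prop:queries}).

Finally, we make the covariance estimate global. Suppose that $\nabla^2\ell\preceq\lambda I$, and that in Frobenius norm $\nabla^2\ell$ is bounded by $M_2$ and is $M_3$-Lipschitz. Theorem~\ref{thm:global} gives
\begin{equation*}
\sup_{x\in\R^d}|h_1-Bs|\le\frac{M_2M_3\,\sigma^4}{2(1-\lambda\sigma^2)^3}\qquad\text{whenever }\lambda\sigma^2<1.
\end{equation*}
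The constant $1/2$ is optimal in every dimension, and for log-concave targets the noise level is unrestricted. An analogous bound holds at finite $\gamma$.

\section{Related Work}
\label{sec:related}

The closest work is \citet{goyal2026}, whose low-noise theorem we strengthen. Other corrections for temperature and guidance use time rescaling \citep{xu2026,li2026}, a R\'enyi divergence \citep{moufad2025}, or characteristics \citep{zheng2024}. The implicit formula analyzed in Theorem~\ref{thm:global} is a special case of the last of these; our contribution there is the error bound. The proofs draw on optimal recovery \citep{micchelli1977}, on second-order bias calculations for density functionals \citep{birge1995,laurent1996}, and on an improved Poincar\'e inequality \citep{cfm2004}. Appendix~\ref{app:related} discusses these connections in more detail.

\section{Finite Tempering Through the Diffusion Channel}
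\label{sec:setup}

Let $p_0=e^\ell$ be a positive density on $\R^d$ and let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$. Put
\[
p_\sigma=p_0*\varphi_\sigma,\qquad L=\log p_\sigma,\qquad s=\nabla L,\qquad H=\nabla^2L,\qquad B=I+\sigma^2H.
\]
A channel $a_tX_0+\sigma_tZ$ reduces to this one by taking $\sigma=\sigma_t/a_t$, evaluating at $x/a_t$, and dividing all scores by $a_t$. For $\gamma>0$ and $\delta=\gamma-1$, the tempered score and the \emph{temperature response} are
\[
S_\gamma=\nabla\log(p_0^\gamma*\varphi_\sigma),\qquad h_\gamma=\frac{S_\gamma-s}{\delta},\qquad h_1=\lim_{\gamma\to1}h_\gamma .
\]
An error $\eps$ in $h_\gamma$ is thus an error $|\delta|\eps$ in $S_\gamma$.

\subsection{Posterior moments}

Fix $x$. Given $X_\sigma=x$, the law of $(X_0-x)/\sigma$ has density
\[
w(z)=p_0(x+\sigma z)/p_\sigma(x)
\]
with respect to the standard Gaussian measure. Unless indicated otherwise, expectations, $L^q$ norms and orthogonality refer to that measure. Let $\He_\bn$ be the probabilists' Hermite polynomial with multi-index $\bn$. Differentiating the Gaussian kernel gives
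\begin{equation}
\sigma S_\gamma(x)=\mu_\gamma:=\frac{\E[Zw^\gamma]}{\E w^\gamma},\qquad
c_\bn:=\E[w\,\He_\bn]=\sigma^{|\bn|}\frac{\partial^\bn p_\sigma(x)}{p_\sigma(x)}.
\label{eq:tweedie}
\end{equation}
These are Tweedie-type identities \citep{efron2011,meng2021}. By the second, knowing the posterior moments through order $k$ is equivalent to knowing
\[
J_k=\bigl(\nabla L(x),\dots,\nabla^kL(x)\bigr).
\]

\subsection{Two exact identities}

The formulas for $\mu_\gamma$ and for $\sigma h_\gamma=(\mu_\gamma-\mu_1)/\delta$ are unchanged when $w$ is multiplied by a constant, so we use them for unnormalized weights too. All weights below satisfy $\E[(1+|Z|)w^g]<\infty$ for $g$ in an open interval containing $1$ and $\gamma$. Define
\[
\ln_\delta v=\int_1^vt^{\delta-1}\,\dd t,\qquad F(v)=v\ln_\delta v,
\]
so that $v^\gamma=v+\delta F(v)$ and $F'=1+\gamma\ln_\delta$.

\begin{proposition}[Response identities]
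\label{prop:identities}
If $\E w=1$, then
\begin{equation}
\sigma h_\gamma=\frac{\E[(Z-\mu_1)F(w)]}{1+\delta\,\E F(w)}.
\label{eq:one}
\end{equation}
If $w,\tilde w$ are positive weights and $w-\tilde w$ is orthogonal to affine functions, then
\begin{equation}
\sigma(h_\gamma-\tilde h_\gamma)=\frac{\gamma}{\E w^\gamma}\,\E\bigl[(w-\tilde w)(Z-\tilde\mu_\gamma)\psi\bigr],
\qquad \psi=\int_0^1\ln_\delta\bigl(tw+(1-t)\tilde w\bigr)\,\dd t.
\label{eq:two}
\end{equation}
\end{proposition}

\begin{proof}
Let $\delta\ne0$. Substituting $w^\gamma=w+\delta F(w)$ in $\mu_\gamma-\mu_1=\E[(Z-\mu_1)w^\gamma]/\E w^\gamma$ gives~\eqref{eq:one}. For~\eqref{eq:two}, we have $\mu_1=\tilde\mu_1$ and
\[
\mu_\gamma-\tilde\mu_\gamma=\frac{\E[(Z-\tilde\mu_\gamma)(w^\gamma-\tilde w^\gamma)]}{\E w^\gamma},\qquad
w^\gamma-\tilde w^\gamma=\gamma(w-\tilde w)(1+\delta\psi).
\]
The term without $\psi$ integrates to zero, and we divide by $\delta$. Since
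\begin{equation}
\gamma(w-\tilde w)\psi=F(w)-F(\tilde w)-(w-\tilde w),
\label{eq:psiF}
\end{equation}
both identities extend to $\delta=0$ by dominated convergence.
\end{proof}

If two posteriors share $k$ moments, then $w-\tilde w$ is orthogonal to all polynomials of degree at most $k$. We may therefore subtract any such polynomial from $(Z-\tilde\mu_\gamma)\psi$ in~\eqref{eq:two}, and both factors become small.

\section{Posterior-Moment Geometry}
\label{sec:main}

Write $\beta>0$ as $\beta=m+\alpha$, with $m\ge0$ an integer and $0<\alpha\le1$. Set
\[
[f]_\beta=\sum_{j=1}^m\|\nabla^jf\|_\infty+\sup_{0<|u-u'|\le1}\frac{|\nabla^mf(u)-\nabla^mf(u')|}{|u-u'|^\alpha},
\qquad \|f\|_{\Cb}=\|f\|_\infty+[f]_\beta .
\]
For integer $\beta$, the space $\Cb$ is thus $C^{\beta-1,1}$. Let $\mathcal P(\beta,M)$ consist of the probability densities
\[
p_0(u)=\exp\bigl(-\kappa|u|^2/2+f(u)\bigr),\qquad 0\le\kappa\le M,\quad [f]_\beta\le M.
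\]
A finite Gaussian mixture with a common isotropic covariance belongs to this class for every $\beta$, once $M$ is large enough. The best accuracy available from $k$ posterior moments is
\[
\mathcal E_k(\sigma,x)=\inf_A\ \sup_{p_0\in\mathcal P(\beta,M)}\bigl|h_\gamma(x)-A(J_k)\bigr|.
\]
Here $A$ is an arbitrary function, which may depend on everything except $p_0$.

\begin{theorem}[Sharp moment hierarchy]
\label{thm:main}
Fix $d\ge1$ and $\beta,M,\gamma,\sigma_0,R>0$. There are constants $0<c\le C<\infty$, depending only on these parameters, such that
\begin{equation}
c\,k^{-\beta}\sigma^{\theta(k,\beta)}\le\mathcal E_k(\sigma,x)\le C\,k^{-\beta}\sigma^{\theta(k,\beta)}
\label{eq:main}
\end{equation}
for all integers $k\ge1$, all $0<\sigma\le\sigma_0$, and all $|x|\le R$.
\end{theorem}

While $k\le\beta-1$, the order is $\sigma^{2k}$, so each moment gains two powers of the noise. Once $k\ge\beta$, the order is $\sigma^{-1}(\sigma^2/k)^\beta$. In this range the moments resolve the clean density down to the length $\sigma/\sqrt k$, and the unresolved part enters quadratically. Since $\sigma_0$ is arbitrary, the theorem covers noise levels at which the posterior is split between several modes. The proof is in Appendix~\ref{app:main}.

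Evaluating the score at other points or other noise levels does not remove the saturation at $2\beta-1$.

\begin{proposition}[Finitely many score evaluations]
\label{prop:queries}
In the setting of Theorem~\ref{thm:main}, fix $N\ge1$. Consider a deterministic procedure that adaptively chooses $N$ pairs $(x_i,\sigma_i)\in\R^d\times(0,\infty)$, reads $\nabla^j\log p_{\sigma_i}(x_i)$ for $1\le j\le N$, and estimates $h_\gamma(x)$ at noise level $\sigma$. Its worst-case error over $\mathcal P(\beta,M)$ is at least $c_N\sigma^{2\beta-1}$, where $c_N>0$ does not depend on $\sigma$, $x$ or the procedure.
\end{proposition}

This is also proved in Appendix~\ref{app:main}.

\subsection{Explicit low-noise corrections}

The upper bound in Theorem~\ref{thm:main} selects a density consistent with the given moments. For fixed $k$, a polynomial formula suffices. Put $\tau=\sigma^2$ and, following \citet{goyal2026}, let
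\[
\mathcal D=\partial_\tau-\tfrac12\Delta-s\cdot\nabla .
\]
Since $\partial_\tau L=\frac12\Delta L+\frac12|\nabla L|^2$, this operator maps polynomials in the spatial derivatives of $L$ to polynomials of the same kind. Define such polynomials by $G_1=\frac12|s|^2$ and
\begin{equation}
(n+1)G_{n+1}=-\mathcal DG_n+\delta\,s\cdot\nabla G_n+\frac{\gamma\delta}{2}\sum_{i=1}^{n-1}\nabla G_i\cdot\nabla G_{n-i},\qquad n\ge1.
\label{eq:recursion}
\end{equation}
For example, $G_2=\frac14\|H\|_\Fr^2+\frac\delta2s^\top Hs$. At $\gamma=1$ one finds $G_3=\frac1{12}\|\nabla^3L\|_\Fr^2-\frac16\tr H^3$, in agreement with their negentropy coefficient $1/12$.

\begin{theorem}[Optimal low-noise accuracy]
\label{thm:explicit}
Let $\ell$ be of class $\Cb$ on a neighbourhood of a compact set $K$. Suppose that $\int p_0^g<\infty$ for all $g$ in an open interval $\mathcal I\subset(0,\infty)$ containing $1$. Then, for every $k\ge1$, as $\sigma\to0$,
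\begin{equation}
h_\gamma=s+\gamma\sum_{n=1}^{k-1}\sigma^{2n}\nabla G_n+O\bigl(\sigma^{\theta(k,\beta)}\bigr),
\label{eq:explicit}
\end{equation}
uniformly on $K$ and for $\gamma$ in compact subsets of $\mathcal I$. The displayed approximation is a polynomial in $J_k$. For every $\gamma>0$, the estimate also holds uniformly over $\mathcal P(\beta,M)$.
\end{theorem}

The coefficients are evaluated at the noisy log-density $L$, so they are defined however rough $\ell$ is. The proof is in Appendix~\ref{app:explicit}. The case $k=2$, $\beta=3$ gives
\begin{equation}
S_\gamma=\gamma s+\gamma\delta\,(B-I)s+O(|\delta|\sigma^4),
\label{eq:finitecov}
\end{equation}
with no requirement that $\delta$ be small. The case $k=\beta=6$ gives an error $O(\sigma^{11})$ in $h_\gamma$ under the hypotheses of \citet[Theorem~5]{goyal2026}.

\begin{corollary}[Sharp regularity for the covariance decomposition]
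\label{cor:regularity}
Under the hypotheses of Theorem~\ref{thm:explicit}, uniformly on $K$,
\[
h_1-s=O(\sigma^{\theta(1,\beta)}),\qquad h_1-Bs=O(\sigma^{\theta(2,\beta)}),\qquad \nabla\nu=O(\sigma^{\theta(3,\beta)}).
\]
None of these exponents can be increased uniformly over $\mathcal P(\beta,M)$. In particular, the three estimates~\eqref{eq:GYrates} hold uniformly over that class if and only if $\beta\ge2$, $\beta\ge3$ and $\beta\ge4$, respectively.
\end{corollary}

The proof is at the end of Appendix~\ref{app:explicit}. Table~\ref{tab:exponents} lists some of the exponents.

\begin{table}[t]
\caption{The optimal exponent $\theta(k,\beta)$. The upper bounds of \citet{goyal2026}, at $\gamma=1$, correspond to the three starred entries.}
\label{tab:exponents}
\begin{center}
\begin{tabular}{lcccccc}
\toprule
 & $k=1$ & $k=2$ & $k=3$ & $k=4$ & $k=5$ & $k\ge6$\\
\midrule
$\beta=2$ & 2 & 3 & 3 & 3 & 3 & 3\\
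$\beta=3$ & 2 & 4 & 5 & 5 & 5 & 5\\
$\beta=4$ & 2 & 4 & 6 & 7 & 7 & 7\\
$\beta=6$ & $2^*$ & $4^*$ & $6^*$ & 8 & 10 & 11\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\subsection{Beyond compact sets and fixed dimension}

The constants so far depend on the dimension and on the region considered. At the covariance level they can be made explicit. At finite temperature we replace~\eqref{eq:finitecov} by the field $\gamma v$, where
\begin{equation}
v=s\bigl(x+(\gamma-1)\sigma^2v\bigr).
\label{eq:implicit}
\end{equation}
This is the characteristic guidance of \citet{zheng2024} with the unconditional score set to zero.

\begin{theorem}[Global covariance accuracy]
\label{thm:global}
Let $\ell\in C^2(\R^d)$ and $\lambda\in\R$. Suppose that, for all $u,u'$,
\[
\nabla^2\ell(u)\preceq\lambda I,\qquad \|\nabla^2\ell(u)\|_\Fr\le M_2,\qquad \|\nabla^2\ell(u)-\nabla^2\ell(u')\|_\Fr\le M_3|u-u'|.
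\]
If $\lambda\sigma^2<1$, then at every $x\in\R^d$,
\begin{equation}
|h_1-Bs|\le\frac{M_2M_3\,\sigma^4}{2(1-\lambda\sigma^2)^3}.
\label{eq:global1}
\end{equation}
If $\gamma>0$ and $b_\gamma:=\min\{1-\lambda\sigma^2,\,1-\gamma\lambda\sigma^2\}>0$, then~\eqref{eq:implicit} has a unique solution at every $x$, and
\begin{equation}
|S_\gamma-\gamma v|\le\max\{1,\gamma\}\,|\gamma-1|\,\frac{M_2M_3\,\sigma^4}{2b_\gamma^3}.
\label{eq:global2}
\end{equation}
In every dimension, the constant $1/2$ is optimal in~\eqref{eq:global1}, and in~\eqref{eq:global2} for each $\gamma>1$.
\end{theorem}

Both bounds vanish for Gaussians, since then $M_3=0$. For a product of $d$ identical factors they grow as $\sqrt d$, and the admissible noise range does not shrink with $d$. For $\lambda\le0$ they hold at all noise levels and all temperatures. The proof, in Appendix~\ref{app:global}, reads~\eqref{eq:global1} as an inviscid Burgers equation in the temperature variable with a small forcing term.

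\section{Conclusion}

The first $k$ moments of the denoising posterior determine the temperature response to accuracy $k^{-\beta}\sigma^{\theta(k,\beta)}$, and no better. The fourth-order covariance estimate is the case $k=2$, $\beta\ge3$. It is optimal among rules based on the posterior mean and covariance, it extends to every temperature, and it has a global form with a sharp constant. Further moments give explicit corrections up to the order $\sigma^{2\beta-1}$.

These results assume exact scores and positive densities, so singular targets are not covered. The constants in Theorems~\ref{thm:main} and~\ref{thm:explicit} depend on the dimension. The rule that attains the joint rate in $k$ and $\sigma$ is not claimed to be efficient, and the series in~\eqref{eq:explicit} is not claimed to converge at fixed noise. An efficient rule with the joint rate, and its stability under score error, remain open.

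\appendix

\section{Notation and Gaussian Polynomial Approximation}
\label{app:notation}

Let $\Pi_k$ be the orthogonal projection onto polynomials of degree at most $k$, and put $\dist_k(g)=\|g-\Pi_kg\|_2$. Write $|g|_{\beta;z}$ for the $\Cb$ norm of $g$ on the closed unit ball centred at $z$, and set
\[
\|g\|_{\beta,a}=\sup_z e^{-a|z|^2}|g|_{\beta;z}.
\]
We use the usual product and chain rules in H\"older spaces. In particular, $|\phi\circ g|_{\beta;z}$ is at most $C(1+|g|_{\beta;z})^{m+1}$ times the $C^{m+1}$ norm of $\phi$ on the convex hull of the image of the ball under $g$.

The next lemma is a Jackson inequality of classical type. We prove it in the weighted form that we need.

\begin{lemma}
\label{lem:jackson}
If $0\le a<1/4$, then $\dist_k(g)\le C_{d,\beta,a}\,k^{-\beta/2}\|g\|_{\beta,a}$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Let $g_n$ be the component of $g$ of Hermite degree $n$. Differentiation lowers the degree by one, and $\sum_i\|\partial_ig_n\|_2^2=n\|g_n\|_2^2$. Hence
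\[
\dist_k(g)^2\le\frac1{k+1}\sum_i\dist_{k-1}(\partial_ig)^2 .
\]
For $k\le m$ the lemma follows from $\dist_k(g)\le\|g\|_2$. For $k>m$, iterating the last display reduces it to the case $m=0$.

Let $m=0$, and let $Z'=e^{-1/k}Z+(1-e^{-2/k})^{1/2}Z''$ with $Z''$ an independent copy of $Z$. By Mehler's formula,
\[
\E|g(Z)-g(Z')|^2=2\sum_n(1-e^{-n/k})\|g_n\|_2^2\ge\dist_k(g)^2 .
\]
Considering $|z-z'|\le1$ and $|z-z'|>1$ separately gives
\[
|g(z)-g(z')|\le\|g\|_{\beta,a}\,|z-z'|^\beta\bigl(e^{a|z|^2}+e^{a|z'|^2}\bigr).
\]
The vector $Z-Z'$ is centred Gaussian with covariance at most $2I/k$. H\"older's inequality, with an exponent $q>1$ on the exponential factor such that $2aq<1/2$, completes the proof.
\end{proof}

\section{Proof of the Sharp Moment Hierarchy}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Constants depend only on $d,\beta,M,\gamma,\sigma_0,R$. Let $\Omega_k$ be the supremum of $|h_\gamma(x)-\tilde h_\gamma(x)|$ over pairs $p_0,\tilde p_0\in\mathcal P(\beta,M)$ with the same $J_k$. Then
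\[
\Omega_k/2\le\mathcal E_k\le\Omega_k .
\]
The first inequality holds because any rule gives the same answer on such a pair. For the second, use the rule that returns the response of some member of the class with the observed $J_k$. It remains to estimate $\Omega_k$.

\medskip\noindent\textbf{Upper bound: growth of the two factors.}
Take a pair with the same $J_k$, labelled so that $\kappa\le\tilde\kappa$. Let $W(u)=p_0(x+u)/p_\sigma(x)$, so that $w(z)=W(\sigma z)$, and define $\widetilde W$ likewise. We have
\[
\ell(x+u)-\ell(x)=-\kappa|u|^2/2+O(1+|u|).
\]
Integrating against $\varphi_\sigma$ shows that $p_\sigma(x)/p_0(x)$ is bounded above and below. Therefore
\[
\log W(u)=-\kappa|u|^2/2+O(1+|u|),\qquad |\log W|_{\beta;u}\le C(1+|u|^2).
\]
The same holds for $\widetilde W$ with $\tilde\kappa$. In particular, $\E w^\gamma\ge c$ and $|\tilde\mu_\gamma|\le C$. Define
\[
W_t=tW+(1-t)\widetilde W,\qquad \Psi=\int_0^1\ln_\delta W_t\,\dd t,\qquad D(u)=(W-\widetilde W)(u)\,e^{\kappa|u|^2}.
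\]
We claim that
\begin{equation}
|D|_{\beta;u}+|\Psi|_{\beta;u}\le\exp\bigl(\kappa|u|^2/2+C(1+|u|)\bigr).
\label{eq:growth}
\end{equation}
For $D$ this follows from the chain rule and $\kappa\le\tilde\kappa$.

For $\Psi$, note that $\log(te^{y}+(1-t)e^{y'})$ lies between $y$ and $y'$, and each of its derivatives of positive order in $(y,y')$ is bounded uniformly in $t$. Hence $|\log W_t|_{\beta;u}\le C(1+|u|)^C$. The function $y\mapsto\ln_\delta e^y$ and its first $m+1$ derivatives are bounded by $C(1+|y|)\max\{1,e^{\delta y}\}$. Put $\delta_-=\max\{-\delta,0\}$, which is less than $1$. Since $tW\le W_t\le e^{C(1+|u|)}$,
\[
\max\{1,W_t^\delta\}\le t^{-\delta_-}\exp\bigl(\kappa|u|^2/2+C(1+|u|)\bigr).
\]
The chain rule and integration in $t$ now give~\eqref{eq:growth}.

\medskip\noindent\textbf{Upper bound: a narrower Gaussian.}
For small $\gamma$, the function $\Psi$ need not be square integrable against $\varphi_\sigma$, so we change the reference measure. Define $\varsigma\le\sigma$ by $\varsigma^{-2}=\sigma^{-2}+2\kappa$. Then $\varphi_\sigma(u)=(\varsigma/\sigma)^de^{\kappa|u|^2}\varphi_\varsigma(u)$, and~\eqref{eq:two} yields
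\[
\sigma|h_\gamma-\tilde h_\gamma|\le C\,\bigl|\E[D(\varsigma Z)\,Y(Z)]\bigr|,\qquad
Y(z)=\Bigl(\frac\varsigma\sigma z-\tilde\mu_\gamma\Bigr)\Psi(\varsigma z).
\]
By the same change of measure, equality of the posterior moments says that $\Pi_k[D(\varsigma\,\cdot)]=0$. Cauchy--Schwarz gives
\begin{equation}
\sigma|h_\gamma-\tilde h_\gamma|\le C\,\dist_k\bigl(D(\varsigma\,\cdot)\bigr)\sum_{i=1}^d\dist_k(Y_i).
\label{eq:product}
\end{equation}
Fix $a$ such that
\[
\frac{M\sigma_0^2}{2+4M\sigma_0^2}<a<\frac14 .
\]
The left side is an upper bound for $\kappa\varsigma^2/2$. For $g\in\{D,\Psi\}$ and an integer $j\ge0$, let $T$ be the Taylor polynomial of $g(\varsigma\,\cdot)$ at $0$ of degree $\min\{j,m\}$. We claim that
\begin{equation}
\|g(\varsigma\,\cdot)-T\|_{\beta,a}\le C\varsigma^{\min\{\beta,j+1\}}.
\label{eq:scaling}
\end{equation}
If $j<m$, the derivatives of the remainder of orders $j+1,\dots,m$, and its top H\"older seminorm, each carry a factor at most $C\varsigma^{j+1}$. If $j\ge m$, its $m$th derivative is $\varsigma^m(\nabla^mg(\varsigma z)-\nabla^mg(0))$, and both this function and its H\"older seminorm carry the factor $\varsigma^\beta$. In either case the lower derivatives vanish at $0$ and are bounded by integrating along the segment $[0,z]$. By~\eqref{eq:growth}, all remaining factors are at most $\exp(\kappa\varsigma^2|z|^2/2+C(1+|z|))\le Ce^{a|z|^2}$. This proves~\eqref{eq:scaling}, with a constant independent of $j$.

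Apply~\eqref{eq:scaling} to $D$ with $j=k$, and to $\Psi$ with $j=k-1$. The affine factor in $Y_i$ has bounded coefficients. It raises the degree of $T$ to at most $k$, and its growth is absorbed by increasing $a$ slightly. Lemma~\ref{lem:jackson} then gives
\[
\dist_k\bigl(D(\varsigma\,\cdot)\bigr)\le Ck^{-\beta/2}\sigma^{\min\{\beta,k+1\}},\qquad
\dist_k(Y_i)\le Ck^{-\beta/2}\sigma^{\min\{\beta,k\}}.
\]
Substitution in~\eqref{eq:product} proves the upper bound.

\medskip\noindent\textbf{Lower bound: reduction to a flat weight.}
Let $\xi,\eta$ be smooth functions that, together with their derivatives, have Gaussian decay. Suppose that
\begin{equation}
\Pi_k\eta=0,\qquad \|\xi(\cdot/\sigma)\|_{\Cb}+\|\eta(\cdot/\sigma)\|_{\Cb}\le\eps_0,
\label{eq:admissible}
\end{equation}
where $\eps_0=\eps_0(d,\beta,M)\le1/4$ is small. With $z=(u-x)/\sigma$ and $\kappa>0$, set
\begin{equation}
\tilde p_0(u)\propto e^{-\kappa|u|^2/2}(1+\xi(z)),\qquad
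p_0(u)\propto e^{-\kappa|u|^2/2}(1+\xi(z))+\eta(z).
\label{eq:pair}
\end{equation}
As $\kappa\downarrow0$ with everything else fixed, $e^{\kappa|u|^2/2}\eta\to\eta$ in $\Cb$. So for small $\kappa$ both densities are positive and belong to $\mathcal P(\beta,M)$. They have the same $J_k$, because $\Pi_k\eta=0$.

Apply~\eqref{eq:two} to the unnormalized weights in~\eqref{eq:pair}, take the first coordinate, and let $\kappa\downarrow0$. The weights are bounded, so~\eqref{eq:psiF} justifies dominated convergence. We obtain
\begin{equation}
\sigma\Omega_k\ge c\,\bigl|\E[\eta\,(Z_1-\bar\mu)\,\psi]\bigr|,
\label{eq:flat}
\end{equation}
where
\[
\bar\mu=\frac{\E[Z_1(1+\xi)^\gamma]}{\E(1+\xi)^\gamma}=O(\|\xi\|_2),\qquad
\psi=\int_0^1\ln_\delta(1+\xi+t\eta)\,\dd t=\xi+\frac\eta2+O(\xi^2+\eta^2).
\]

\medskip\noindent\textbf{Lower bound: an oscillation invisible to $k$ moments.}
We construct functions $\eta_k$, with the required decay, such that uniformly in $k\ge1$,
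\begin{equation}
\Pi_k\eta_k=0,\qquad \|\nabla^j\eta_k\|_\infty\le Ck^{j/2}\quad(0\le j\le m+1),\qquad \E[Z_1\eta_k^2]\ge c.
\label{eq:etak}
\end{equation}
Let $\phi_0,\phi_1,\dots$ be the Hermite functions, which are orthonormal in $L^2(\R,\dd t)$. The first $k+1$ of them span the functions $P(t)e^{-t^2/2}$ with $\deg P\le k$. Let $g(t)=e^{-(t-1)^2/2}\cos\omega t$, where $\omega=\omega_0\sqrt k$, and let $g_*$ be the projection of $g$ onto that span in $L^2(\dd t)$. With $\Lambda=(1+\omega^2)/2$, the Hermite generating function gives
\[
\Bigl|\int e^{-(t-1)^2/2+i\omega t}\phi_n(t)\,\dd t\Bigr|^2=\sqrt\pi\,e^{-\Lambda}\frac{\Lambda^n}{n!}.
\]
Since $\sum_{n\le k}\Lambda^n/n!\le2^ke^{\Lambda/2}$, we get
\[
\|g_*\|_{L^2(\dd t)}^2\le\sqrt\pi\,\bigl(2e^{-\omega_0^2/4}\bigr)^k.
\]
Next use the relation $\phi_n'=\sqrt{n/2}\,\phi_{n-1}-\sqrt{(n+1)/2}\,\phi_{n+1}$ and the inequality $\|f\|_\infty^2\le\|f\|_{L^2(\dd t)}\|f'\|_{L^2(\dd t)}$. They give
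\[
\|g_*^{(j)}\|_\infty\le C_jk^{(j+1)/2}\|g_*\|_{L^2(\dd t)}.
\]
For each $j$, the right side tends to zero as $\omega_0\to\infty$, uniformly in $k$. By the Riemann--Lebesgue lemma, and again uniformly in $k$,
\[
\E[Z_1g(Z_1)^2]\longrightarrow\tfrac12\E\bigl[Z_1e^{-(Z_1-1)^2}\bigr]>0 .
\]
Thus, for a large fixed $\omega_0$, the function $\eta_k(z)=(g-g_*)(z_1)\prod_{i\ge2}e^{-z_i^2/2}$ satisfies~\eqref{eq:etak}.

Put $\rho=\sigma/\sqrt k$, and take $\xi=0$ and $\eta=\eps\rho^\beta\eta_k$. Then $\eta(u/\sigma)=\eps\rho^\beta\zeta(u/\rho)$, where $\zeta=\eta_k(\cdot/\sqrt k)$ is bounded in $C^{m+1}$ uniformly in $k$. Since $\rho\le\sigma_0$, condition~\eqref{eq:admissible} holds for a small constant $\eps$. By~\eqref{eq:flat},
\[
\sigma\Omega_k\ge c(\eps\rho^\beta)^2-C(\eps\rho^\beta)^3 .
\]
After decreasing $\eps$, we conclude that
\begin{equation}
\Omega_k\ge c\,k^{-\beta}\sigma^{2\beta-1}\qquad\text{for all }k\ge1,\ 0<\sigma\le\sigma_0 .
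\label{eq:rough}
\end{equation}
This is the desired bound when $k\ge\beta$.

\medskip\noindent\textbf{Lower bound: the first missing moment.}
Let $k<\beta$ and $\beta'=\min\{\beta,k+1\}>k$. Set $b=1$ if $\beta\le k+1$, and $b=\sigma^2$ otherwise. Take
\[
\xi(z)=\eps(\sigma z_1)^ke^{-\sigma^2|z|^2/2},\qquad
\eta(z)=\eps\sigma^{\beta'}\He_{k+1}\bigl(\sqrt{1+b}\,z_1\bigr)e^{-b|z|^2/2}.
\]
The product $\eta\varphi_1$ is a multiple of $\partial_1^{k+1}e^{-(1+b)|z|^2/2}$, so $\Pi_k\eta=0$. The function $\xi(u/\sigma)$ does not depend on $\sigma$. If $\beta\le k+1$, then $\eta(u/\sigma)$ is $\eps\sigma^\beta$ times a fixed Schwartz function of $u/\sigma$. Otherwise it is $\eps e^{-|u|^2/2}$ times a polynomial with bounded coefficients. Hence~\eqref{eq:admissible} holds for a small constant $\eps$.

In every $L^q$ with $q<\infty$, we have $\xi=O(\sigma^k)$ and $\eta=O(\sigma^{\beta'})$. Therefore, as $\sigma\to0$,
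\begin{align*}
\E[\eta(Z_1-\bar\mu)\psi]
&=\E[\eta Z_1\xi]+O(\sigma^{\beta'+2k}+\sigma^{2\beta'})\\
&=\eps^2\sigma^{k+\beta'}\Bigl((k+1)!\,(1+b)^{-(d+k+1)/2}+o(1)\Bigr).
\end{align*}
Since $\theta(k,\beta)=k+\beta'-1$, this proves the lower bound for $\sigma$ below some $\sigma_1>0$. On $[\sigma_1,\sigma_0]$ it follows from~\eqref{eq:rough}. There are only finitely many $k<\beta$, so the constants can be chosen independently of $k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:queries}]
Fix a space $\mathcal V$ of smooth functions supported in $[1,2]^d$, of dimension $N\binom{N+d}{d}+1$. Run the procedure on $\tilde p_0=\mathcal N(0,\kappa^{-1}I)$ and record its queries $(x_i,\sigma_i)$. By counting dimensions, there is $\zeta_\kappa\in\mathcal V$ with $\|\zeta_\kappa\|_2=1$ such that, for each $i$, all derivatives of orders $0,\dots,N$ of $\zeta_\kappa((\cdot-x)/\sigma)*\varphi_{\sigma_i}$ vanish at $x_i$.

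Use the pair~\eqref{eq:pair} with $\xi=0$ and $\eta=\eps\sigma^\beta\zeta_\kappa$. The unit sphere of $\mathcal V$ is compact. Hence, for a small $\eps$ depending on $N$ but not on $\sigma$, both densities lie in $\mathcal P(\beta,M)$ once $\kappa$ is small. They give the same answer to each successive query, so the procedure returns the same estimate for both.

Along a subsequence $\kappa\downarrow0$, the functions $\zeta_\kappa$ converge to some $\zeta\in\mathcal V$ of norm one, and $\E[Z_1\zeta^2]\ge1$. As in~\eqref{eq:flat}, the limit of $\sigma|h_\gamma-\tilde h_\gamma|$ is at least $c(\eps\sigma^\beta)^2-C_N(\eps\sigma^\beta)^3$. Decreasing $\eps$ proves the claim.
\end{proof}

\section{Why the Explicit Corrections Are Optimal}
\label{app:explicit}

We first show that some universal polynomial attains the exponent $\theta(k,\beta)$ for every $\beta$. We then identify it by testing on smooth weights, so that the heat equation is never expanded for rough data.

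\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Here $k$ is fixed and $\sigma\le1$. All estimates are locally uniform in $\gamma$, because $F$ is jointly smooth in $(v,\gamma)$.

\medskip\noindent\textbf{Localization.}
Choose a smooth cutoff $\chi$ that equals $1$ near $K$ and has compact support in the set where $\ell$ is $\Cb$. The weight $\bar p=e^{\chi\ell}$ is bounded above and below and lies in $\Cb(\R^d)$. It is not integrable, but all our quantities are defined for it.

The differences $p_0-\bar p$ and $F(p_0)-F(\bar p)$ vanish near $K$. They belong to $L^1(\dd u)+L^\infty$, because $|F(v)|\le C(v^{g_1}+v^{g_2})$ whenever $g_1<\min\{1,\gamma\}$ and $g_2>\max\{1,\gamma\}$. Their convolutions with $\varphi_\sigma$, and each fixed derivative of these convolutions, are therefore $O(e^{-c/\sigma^2})$ on $K$. We have
\[
h_\gamma=\frac{\nabla(F(p_0)*\varphi_\sigma)-s\,(F(p_0)*\varphi_\sigma)}{(p_0+\delta F(p_0))*\varphi_\sigma}.
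\]
On $K$, this denominator and $p_\sigma$ are bounded below, and each derivative of $p_\sigma$ grows at most polynomially in $1/\sigma$. So replacing $p_0$ by $\bar p$ changes both sides of~\eqref{eq:explicit} by exponentially small amounts.

For $p_0\in\mathcal P(\beta,M)$, first divide $p_0$ by $p_0(0)$, which changes neither side. The two differences are then bounded by $e^{C(1+|u|)}$ uniformly over the class, and the same conclusion holds uniformly. We may thus assume that $\|\ell\|_{\Cb(\R^d)}\le C$.

\medskip\noindent\textbf{Hermite truncation.}
Write $\eps_j=\sigma^{\min\{\beta,j\}}$, so that $\eps_k\eps_{k+1}=\sigma^{\theta(k,\beta)+1}$. Taylor's theorem gives the following fact for $j\ge1$.
\begin{itemize}
\item[($*$)] If $\|g\|_{\Cb}\le C$, then $g(\sigma Z)$ is within $O(\eps_j)$ of a polynomial of degree at most $j-1$, in every $L^q$ with $q<\infty$.
\end{itemize}
The weight $w$ is bounded above and below, and ($*$) applies to $w$ and to every smooth function of $w$. Let $w_k=\Pi_kw$. Each $\Pi_j$ has finite rank and is bounded on $L^q$ for $2\le q<\infty$. Hence
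\begin{equation}
\|w-1\|_q=O(\eps_1),\qquad \|w-w_k\|_q=O(\eps_{k+1}),\qquad c_\bn=O(\eps_{|\bn|}).
\label{eq:hermite}
\end{equation}

Let $T$ be the Taylor polynomial of $F$ at $1$ of degree $2k$. Since $\eps_1^j\le\eps_j$, we have in $L^2$
\begin{align*}
F(w)-T(w)&=O(\eps_1^{2k+1})=O(\eps_k\eps_{k+1}),\\
T(w)-T(w_k)&=T'(w)(w-w_k)+O(\eps_{k+1}^2).
\end{align*}
The second line uses H\"older's inequality and~\eqref{eq:hermite}. By ($*$), there is a polynomial $Q$ of degree at most $k-1$ with $\|T'(w)-Q\|_4=O(\eps_k)$. For $P\in\{1,z_1,\dots,z_d\}$, the product $PQ$ is orthogonal to $w-w_k$. Thus
\[
\E[P\,T'(w)(w-w_k)]=\E[P\,(T'(w)-Q)(w-w_k)]=O(\eps_k\eps_{k+1}).
\]
The denominator in~\eqref{eq:one} tends to $1$, since $F(1)=0$. It follows that
\begin{equation}
\sigma h_\gamma=\frac{\E[(Z-\mu_1)T(w_k)]}{1+\delta\,\E T(w_k)}+O(\eps_k\eps_{k+1}).
\label{eq:rational}
\end{equation}

\medskip\noindent\textbf{Counting orders.}
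We have $w_k=1+\sum_{1\le|\bn|\le k}c_\bn\He_\bn/\bn!$, and the coordinates of $\mu_1$ are the $c_\bn$ with $|\bn|=1$. So the fraction in~\eqref{eq:rational} is a fixed rational function of the $c_\bn$, analytic at the origin. Define the order of a monomial $\prod_ic_{\bn_i}$ to be $\sum_i|\bn_i|$. The reflection $z\mapsto-z$ multiplies $c_\bn$ by $(-1)^{|\bn|}$ and changes the sign of the fraction. Only monomials of odd order therefore occur in its Taylor series.

Truncate that series at ordinary degree $2k$. This costs $O(\eps_1^{2k+1})$. Since $\min\{\beta,j\}/j$ is nonincreasing in $j$, we have $\eps_j\le\eps_k^{j/k}$ for $j\le k$, and $\eps_k^{(k+1)/k}\le\eps_{k+1}$. By~\eqref{eq:hermite}, each monomial of order at least $2k+1$ is thus
\[
O\bigl(\eps_k^{(2k+1)/k}\bigr)=O(\eps_k\eps_{k+1}).
\]
By~\eqref{eq:tweedie}, a monomial of order $2n+1$ equals $\sigma^{2n+1}$ times a polynomial in $J_k$. Dividing by $\sigma$, we obtain
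\begin{equation}
h_\gamma=\sum_{n=0}^{k-1}\sigma^{2n}A_n(J_k)+O\bigl(\sigma^{\theta(k,\beta)}\bigr).
\label{eq:universal}
\end{equation}
The polynomials $A_n$ do not depend on $\beta$, $\sigma$ or $p_0$, and their coefficients are polynomials in $\gamma$.

\medskip\noindent\textbf{Identifying the coefficients.}
Take $p_0=e^\ell$ with $\ell\in C_c^\infty(\R^d)$, and let $\delta\ne0$. Define $G$ by
\[
\log(p_0^\gamma*\varphi_\sigma)=\gamma L+\gamma\delta G .
\]
Then $h_\gamma=s+\gamma\nabla G$. Both $L$ and $G$ are smooth in $(\tau,x)$ up to $\tau=0$, where $G=0$. The functions $L$ and $\gamma L+\gamma\delta G$ both solve $\partial_\tau U=\frac12\Delta U+\frac12|\nabla U|^2$. Combining the two equations gives
\[
\mathcal DG=\tfrac12|s|^2+\delta\,s\cdot\nabla G+\tfrac12\gamma\delta|\nabla G|^2 .
\]
By~\eqref{eq:recursion}, the sum $\widehat G=\sum_{n=1}^{k-1}\tau^nG_n$ solves this equation up to $\tau^{k-1}$ times a smooth function. The difference $Y=G-\widehat G$ therefore satisfies
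\[
\partial_\tau Y=\tfrac12\Delta Y+f_1\cdot\nabla Y+\tau^{k-1}f_2,\qquad Y|_{\tau=0}=0,
\]
with smooth $f_1,f_2$. By induction, $\partial_\tau^jY|_{\tau=0}\equiv0$ for $j\le k-1$. Hence $h_\gamma=s+\gamma\nabla\widehat G+O(\tau^k)$ at each $x$.

Compare this with~\eqref{eq:universal} for $\beta=k+1$, whose error is also $O(\tau^k)$. We claim that $A_0=s$ and $A_n=\gamma\nabla G_n$ for $1\le n<k$, as polynomials. Otherwise, let $n$ be the first index at which they differ. Subtract the two expansions, divide by $\tau^n$, and let $\tau\to0$. The two polynomials then agree on the derivatives of $\ell$ at $x$. Any finite list of these derivatives can be prescribed freely, which is a contradiction. Both sides are polynomial in $\gamma$, so the identities also hold at $\gamma=1$. Thus~\eqref{eq:universal} is~\eqref{eq:explicit}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regularity}]
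Take $\gamma=1$. The cases $k=1,2$ of Theorem~\ref{thm:explicit} give the first two estimates, since $\nabla G_1=Hs$.

Each entry of $\sigma^j\nabla^jL$ is a linear combination of monomials of order $j$ in the $c_\bn$. Since $\eps_i\eps_{i'}\le\eps_{i+i'}$, localization and~\eqref{eq:hermite} give $\sigma^j\nabla^jL=O(\eps_j)$. Therefore
\[
\sigma\,\partial_i\Phi=\tfrac12\tr\bigl[(I-B^{-1})\,\sigma^3\partial_iH\bigr]
=\tfrac14\sigma^5\,\partial_i\|H\|_\Fr^2+O(\eps_2^2\eps_3).
\]
As $\eps_2^2\le\eps_4$, this says that $\nabla\Phi=\sigma^4\nabla G_2+O(\sigma^{\theta(3,\beta)})$. The case $k=3$ and the decomposition~\eqref{eq:GYdecomp}, which is Theorem~3 of \citet{goyal2026}, now give the estimate for $\nabla\nu$. All three estimates are uniform over $\mathcal P(\beta,M)$.

Finally, $s$, $Bs$ and $Bs+\nabla\Phi$ are functions of $J_1$, $J_2$ and $J_3$, respectively. Sharpness follows from the lower bound in Theorem~\ref{thm:main}.
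\end{proof}

\section{Proof of the Global Covariance Bounds}
\label{app:global}

Let $\pi\propto e^{-U}$ be a probability measure with $U\in C^2(\R^d)$ and $\nabla^2U\succeq\varkappa I$, where $\varkappa>0$. For $f\in H^1(\pi)$, the Poincar\'e inequality $\Var_\pi f\le\varkappa^{-1}\E_\pi|\nabla f|^2$ holds \citep{brascamp1976}. If in addition $\E_\pi\nabla f=0$, the constant improves to $(2\varkappa)^{-1}$ \citep{cfm2004}.

We recall the argument for the improvement. Let $\mathcal L=\Delta-\nabla U\cdot\nabla$ and $\phi\in C_c^\infty$. Bochner's identity and the Poincar\'e inequality give
\[
\E_\pi(\mathcal L\phi)^2\ge\E_\pi\|\nabla^2\phi\|_\Fr^2+\varkappa\,\E_\pi|\nabla\phi|^2\ge2\varkappa\,\E_\pi|\nabla\phi-\E_\pi\nabla\phi|^2 .
\]
Also $\E_\pi[f\mathcal L\phi]=-\E_\pi[\nabla f\cdot(\nabla\phi-\E_\pi\nabla\phi)]$. One concludes by Cauchy--Schwarz and the density of the functions $\mathcal L\phi$ in the mean-zero subspace of $L^2(\pi)$.

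Applying the improved inequality to $f$ and the ordinary one to each $\partial_if$, we obtain, for $f\in H^2(\pi)$,
\begin{equation}
\E_\pi\nabla f=0\quad\Longrightarrow\quad \Var_\pi f\le\frac1{2\varkappa^2}\,\E_\pi\|\nabla^2f\|_\Fr^2 .
\label{eq:poincare2}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
\textbf{The infinitesimal bound.}
Let $\tau=\sigma^2$, and let $X$ have the posterior law $\pi\propto\exp(\ell(u)-|u-x|^2/(2\tau))$. This measure satisfies the hypothesis above with $\varkappa=(1-\lambda\tau)/\tau$. Integration by parts gives $s=\E_\pi\nabla\ell$. It also gives
\[
\tau^{-1}\Cov_\pi(f,X)=\E_\pi\nabla f+\Cov_\pi(f,\nabla\ell)
\]
whenever $f$ and $\nabla f$ have polynomial growth. Differentiating~\eqref{eq:tweedie} in $\gamma$ yields $h_1=\tau^{-1}\Cov_\pi(\ell,X)$, while $Bs=\tau^{-1}\Cov_\pi(s\cdot X,X)$. Take $f(u)=\ell(u)-s\cdot u$, with $s=s(x)$ fixed. Then $\E_\pi\nabla f=0$, and the residual $r=h_1-Bs$ has two expressions:
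\[
r=\tau^{-1}\Cov_\pi(f,X)=\Cov_\pi(f,\nabla\ell).
\]
Suppose that $r\ne0$. Put $\mathbf e=r/|r|$, $\bar H=\E_\pi\nabla^2\ell$, and $f_1(u)=\mathbf e\cdot\nabla\ell(u)-(\bar H\mathbf e)\cdot u$. Then $\E_\pi\nabla f_1=0$, and the two expressions for $r$ give
\[
\Cov_\pi(f,f_1)=|r|\,(1-\tau\,\mathbf e^\top\bar H\mathbf e)\ge(1-\lambda\tau)|r| .
\]
We have $\|\nabla^2f\|_\Fr\le M_2$, and $\|\nabla^2f_1\|_\Fr=\|\partial_{\mathbf e}\nabla^2\ell\|_\Fr\le M_3$ almost everywhere. By Cauchy--Schwarz and~\eqref{eq:poincare2}, $\Cov_\pi(f,f_1)\le M_2M_3/(2\varkappa^2)$. This proves~\eqref{eq:global1}.

The Poincar\'e inequality for linear functions also gives
\begin{equation}
0\preceq B\preceq(1-\lambda\tau)^{-1}I .
\label{eq:Bbound}
\end{equation}
Neither argument uses the integrability of $e^\ell$.

\medskip\noindent\textbf{Solvability of the implicit equation.}
For $\delta=0$ there is nothing to prove. Otherwise put $y=x+\delta\tau v$, so that~\eqref{eq:implicit} becomes $y-\delta\tau s(y)=x$. The left side is a gradient field with Jacobian $\gamma I-\delta B$. By~\eqref{eq:Bbound}, this Jacobian is at least $\gamma I$ if $\delta<0$, and at least $\frac{1-\gamma\lambda\tau}{1-\lambda\tau}I$ if $\delta>0$. The gradient of a strongly convex function is a bijection of $\R^d$, so the solution exists and is unique.

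\medskip\noindent\textbf{Burgers' equation in the temperature.}
For $g$ between $1$ and $\gamma$, we have $1-g\lambda\tau\ge b_\gamma$. The weight $e^{g\ell}$ has noisy score $S_g$ and infinitesimal response $g\,\partial_gS_g$. Its parameters are $g\lambda$, $gM_2$ and $gM_3$. Apply~\eqref{eq:global1} and~\eqref{eq:Bbound} to this weight, and write the result in terms of $V_g=S_g/g$:
\begin{gather*}
\partial_gV_g=\tau(\nabla V_g)V_g+r_g,\qquad |r_g|\le\rho_g:=\frac{M_2M_3\tau^2}{2(1-g\lambda\tau)^3},\\
-\frac1g\,I\preceq\tau\nabla V_g\preceq\frac{\lambda\tau}{1-g\lambda\tau}\,I .
\end{gather*}
Let $Y(g)=V_g\bigl(x+(\gamma-g)\tau v\bigr)-v$. Then
\[
Y(1)=0,\qquad \gamma Y(\gamma)=S_\gamma(x)-\gamma v,\qquad Y'=\tau(\nabla V_g)Y+r_g .
\]
The function $|Y|$ is absolutely continuous. If $\gamma>1$, the upper spectral bound gives $\bigl((1-g\lambda\tau)|Y|\bigr)'\le(1-g\lambda\tau)\rho_g$ almost everywhere. Integrating from $1$ to $\gamma$,
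\[
|Y(\gamma)|\le\frac{\delta M_2M_3\tau^2}{2(1-\lambda\tau)(1-\gamma\lambda\tau)^2}\le\frac{\delta M_2M_3\tau^2}{2b_\gamma^3}.
\]
If $\gamma<1$, the lower spectral bound gives $(g|Y|)'\ge-g\rho_g$ almost everywhere. Hence
\[
\gamma|Y(\gamma)|\le\int_\gamma^1g\rho_g\,\dd g\le\frac{|\delta|M_2M_3\tau^2}{2b_\gamma^3}.
\]
Together these prove~\eqref{eq:global2}.

\medskip\noindent\textbf{Sharpness.}
For $0<\eps<1$, let
\[
\ell(u)=\text{const}+\sum_{i=1}^d\bigl(-u_i^2/2+\eps(u_i-\sin u_i)\bigr).
\]
The hypotheses hold with $\lambda=0$, $M_2=(1+\eps)\sqrt d$ and $M_3=\eps$. At $x=0$ we have $s=O(\tau)$. Therefore $v=s+\delta\tau Hs+O(\tau^3)$ and
\[
\nabla G_2=\tfrac14\nabla\|\nabla^2\ell\|_\Fr^2+O(\tau)=-\tfrac\eps2(1,\dots,1)+O(\tau).
\]
Theorem~\ref{thm:explicit} with $k=3$ now gives
\[
|h_1-Bs|=\tfrac12\eps\sqrt d\,\tau^2+O(\tau^3),\qquad
|S_\gamma-\gamma v|=\tfrac12\gamma|\delta|\,\eps\sqrt d\,\tau^2+O(\tau^3).
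\]
As $\tau\to0$, the ratio of the two sides of~\eqref{eq:global1} tends to $1/(1+\eps)$. The same is true of~\eqref{eq:global2} when $\gamma>1$. Letting $\eps\to0$ completes the proof.
\end{proof}

\section{Extended Related Work}
\label{app:related}

\paragraph{Temperature sampling.}
The infinitesimal response, the decomposition~\eqref{eq:GYdecomp}, the estimates~\eqref{eq:GYrates} and their leading coefficients are due to \citet{goyal2026}. We also follow them in localizing by a cutoff and in using the operator $\mathcal D$. Their rates come from an evolution equation for the posterior negentropy. Ours come from Hermite orthogonality, which accounts for the lower regularity requirements and for the matching lower bounds.

\citet{xu2026} rescale the score by a factor that is exact for isotropic Gaussians. \citet{li2026} use $\gamma$ times the score at noise level $\sqrt\gamma\,\sigma$. For smooth $\ell$, equation~\eqref{eq:finitecov} and the identity $\partial_\tau s=\frac12\Delta s+Hs$ show that this field differs from $S_\gamma$ by $\frac12\gamma\delta\sigma^2\nabla\Delta\ell+O(\sigma^4)$. Its error is thus generally of second order. \citet{skreta2025} correct tempered sampling with Feynman--Kac weights, which is a different approach from recovering $S_\gamma$ pointwise.

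\paragraph{Guidance.}
\citet{moufad2025} identify the term omitted by classifier-free guidance as the gradient of a R\'enyi divergence, and show that it is $O(\sigma^2)$ at finite guidance strength. This is the counterpart of the case $k=1$ for smooth data. \citet{zheng2024} derive characteristic guidance and show that it is exact under the ansatz that the scores are harmonic, which holds for Gaussians. For pure tempering, Theorem~\ref{thm:global} bounds its error without that ansatz.

\paragraph{Moments and density functionals.}
Approximation of a smooth density on an interval or cube from finitely many moments was studied by \citet{barron1991} and \citet{zellinger2020}. That the bias of a smooth density functional can be made a product of two approximation errors is familiar from nonparametric statistics \citep{birge1995,laurent1996}, and resembles the Aubin--Nitsche duality argument. The reduction of a minimax error to indistinguishable pairs is standard in optimal recovery \citep{micchelli1977}. Theorem~\ref{thm:main} applies these ideas to the denoising posterior. To our knowledge, its two-sided rate in the number of moments and the noise level has not appeared before.

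\end{document}
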